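# Correct Label Fixes Can Hurt: The Exponential Cost of Irreversible Correction for Noise-Tolerant Learners with Three or More Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotation pipelines correct labels in the hope of training a better model. We ask whether this can be guaranteed when every correction is right. Suppose the true labeling belongs to a known class of Natarajan dimension $d$, and at most an $\eta$ fraction of labels is wrong. Call a learner $\varepsilon$-*reliable* if corrections never raise its expected clean-test error by more than $\varepsilon$, and its error is at most $\varepsilon$ whenever the true label leads all others by a margin $\gamma$.

Fix $\eta>0$, at least three classes, and $\gamma\le1/13$. For learners that see only the current labels of $n$ examples, we prove that the optimal worst-case $\varepsilon$ is $\Theta(\eta/\log(n/d))$, provided $n/d$ is large and $d\ge6+\log_2\log_2(4n)$. Reliability therefore costs $d\cdot2^{\Theta(1/\varepsilon)}$ examples when $d\ge10+\log_2(1/\varepsilon)$, although each requirement alone has polynomial cost.

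Reversibility removes this cost. A learner that keeps the edit log and can roll back to its previous model meets both requirements with $\widetilde O(d/\varepsilon^3)$ examples, and its true accuracy on the training pool never decreases. Our upper bounds concern sample size, not running time.

## 1 Introduction

Hybrid annotation starts from machine labels and sends selected examples to human reviewers (Gligorić et al., 2025; Lin et al., 2025). The HAC-R paper (Anonymous, 2027) shows that more review need not give better labels, and identifies two causes. A reviewer may overwrite a correct label (*human-replacement failure*), or both available labels may be wrong (*candidate insufficiency*). It addresses them through rollback and expert escalation.

That paper also asks how gains in annotation accuracy carry over to the trained model, and finds that sometimes they do not. In one TREC experiment, rollback raises annotation accuracy by 1.12 points and lowers test accuracy by 1.80 points (its Table 9).

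Such a reversal is possible even with a perfect reviewer. Consider empirical risk minimization (ERM) with unlimited data and three hypotheses:

- The truth.
- A rule that errs on 10% of inputs, where all labels agree with it.
- A rule that errs on a disjoint 30% of inputs, where 60% of labels agree with it.

All other labels are correct. ERM selects the second hypothesis and has error 10%. After an expert fixes that 10% region, ERM selects the third. Label error falls from 28% to 18%, while test error rises from 10% to 30%. We call this third failure mode **harmful correction**.

Can a better learner avoid it? A learner that reproduces the label noise in its predictions can do so cheaply (Remark 1). But a learner should also remove noise where the correct label predominates. We determine the cost of asking for both.

We make three contributions, under the assumptions of Section 2.

**(i)** With at least three classes and margin at most $1/13$, learners that see only the current labels need exponentially many examples in $1/\varepsilon$ in the worst case. For proper learners and polynomial statistical-query learners, $\varepsilon$ cannot tend to zero at all (Theorem 1).

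**(ii)** We construct a learner that matches this rate for every class of finite Natarajan dimension. Its guarantee extends to imperfect review, with an extra term proportional to the rate of wrong edits (Theorem 2).

**(iii)** Keeping the edit log and permitting model rollback reduces the sample cost from exponential to polynomial (Theorem 3).

## 2 Problem Settings and Assumptions

**Data annotation.** Inputs $X$ follow a distribution $P$. The true label is $h(X)\in[K]$, where $h$ belongs to a known class $\mathcal H$ of Natarajan dimension at most $d$, with $d\ge1$. An *annotation* is a map $y$ from inputs to the probability simplex $\Delta\subset\mathbb R^K$, giving the conditional law of the recorded label $\widetilde Y$. Its noise rate and pointwise margin are

$$
\eta(y)=\Pr(\widetilde Y\ne h(X)),\qquad
\operatorname{mar}_y(x)=y_{h(x)}(x)-\max_{b\ne h(x)}y_b(x).
$$

For $0<\gamma\le1$, the annotation *has margin* $\gamma$ if $\operatorname{mar}_y\ge\gamma$ everywhere. This is the multiclass form of the condition of Massart & Nédélec (2006).

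**Corrections.** For $u,u'\in\Delta$, write $u\preceq_a u'$ if $u'_b\le u_b$ for every $b\ne a$. An annotation $y'$ is a *correction* of $y$ if $y(x)\preceq_{h(x)}y'(x)$ for all $x$.

These are exactly the changes obtainable by sending selected examples to a perfect expert. To obtain $y'$, send an example with label $b$ with probability $(1-y'_b(x)/y_b(x))_+$. This rule depends only on the input and its current label.

**Learners.** A *snapshot learner* receives $n$ independent copies of $(X,\widetilde Y)$ and returns a possibly randomized classifier. Let $\operatorname{Err}(y)$ be its probability of disagreeing with $h$ on a fresh input, averaged over all randomness.

**Definition 1.** Given $\eta$ and $\gamma$, a learner is *$\varepsilon$-reliable* if the following hold for every $P$, every $h\in\mathcal H$, and every $y$ with $\eta(y)\le\eta$.

- **Safety:** $\operatorname{Err}(y')\le\operatorname{Err}(y)+\varepsilon$ for every correction $y'$ of $y$.
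- **Noise tolerance:** $\operatorname{Err}(y)\le\varepsilon$ if $y$ has margin $\gamma$.

**Conventions.** We write $\rho=n/(d\ln K)$ and assume $\rho\ge16$ in all upper bounds. The letter $C$ denotes universal constants, $|\cdot|$ the Euclidean norm, $\Pi$ Euclidean projection, $e_a$ a coordinate vector, and $P_n$ the empirical measure. We make the usual measurability assumptions.

## 3 The Cost of Irreversible Correction

### 3.1 Lower Bounds

**Theorem 1 (Limits of snapshot learning).** *Let $K\ge3$, $0<\gamma\le1/13$ and $0<\eta\le1$. The following hold even if the learner knows $P$.*

*(a) If $n\ge d\ge6+\log_2\log_2(4n)$, there is a class of at most $2^d$ hypotheses on which every $\varepsilon$-reliable snapshot learner has*

$$
\varepsilon\ge\frac{\eta}{700\log_2(8n/d)}.
$$

*(b) There is a class of 15 hypotheses on which every $\varepsilon$-reliable snapshot learner that outputs a random member of the class has $\varepsilon\ge\eta/1600$, for every $n$.*

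*(c) For every $k$, there is a class of $6k+3$ hypotheses with the following property. Suppose a learner accesses $(X,\widetilde Y)$ through at most $Q$ expectations of $[-1,1]$-valued functions, each answered within $\tau$. If it is $\varepsilon$-reliable for all valid answers, and $Q/\tau^2\le10\binom kr$ for an integer $1\le r\le k$, then $\varepsilon\ge\eta/(340r)$.*

A class of size $2^d$ has Natarajan dimension at most $d$. In (c), any fixed polynomial bound on $Q/\tau^2$ in terms of $k$ forces $\varepsilon=\Omega(\eta)$ for large $k$.

The proof (Appendix A.2) rewrites the labels on half of the input space in four steps. Each step is a correction for some possible truth, and noise tolerance prevents the learner from gaining accuracy on the rewritten half. Safety then forces it to preserve its behavior on the other half.

Two label patterns that the learner follows can therefore be joined into one, at a cost of $O(\varepsilon)$. After $O(\log(n/d))$ such doublings, the learner must follow a pattern that its sample cannot distinguish from noise.

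### 3.2 A Matching Learner

The learner fits the annotation by least squares over formulas of random size, then applies a smoothed argmax.

**Prediction rule.** Let $Z_1,\dots,Z_K$ be independent with density $\nu(t)=(2/\gamma)\sin^2(\pi t/\gamma)$ on $[0,\gamma]$. For $u\in\mathbb R^K$, set

$$
\psi_a(u)=\Pr(u_a+Z_a>u_b+Z_b\text{ for all }b\ne a).
$$

Put $\Lambda=2\pi/\gamma$, $M=81/\gamma^2$ and $\alpha=\rho^{-1/8}/\Lambda$. Define the closed convex sets

$$
\mathcal D_a=\{u\in\Delta:u_a\ge u_b+\gamma\ \ \forall b\ne a\},\qquad
\mathcal C_a=\{(u,u')\in\Delta^2:u\preceq_a u'\}.
$$

**Formulas.** A formula is a tree of gates with values in $\Delta$. Each gate carries its own hypothesis from $\mathcal H$. When that hypothesis takes value $a$ at $x$, the gate performs one of six operations.

| Gate | Inputs | Output |
|---|---|---|
| Leaf | none | $e_a$ |
| Calibration (two signs) | $u$ | $\Pi_\Delta(u\pm\alpha\nabla\psi_a(u))$ |
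| Margin | $u$ | $\Pi_{\mathcal D_a}(u-\nabla\psi_a(u)/M)$ |
| Order (two components) | $u,u'$ | either component of $\Pi_{\mathcal C_a}\big(u+\nabla\psi_a(u)/M,\ u'-\nabla\psi_a(u')/M\big)$ |

Let $\mathcal U_m$ contain the functions computed with at most $m$ gates.

**Training.** Set $m_0=\lceil\rho^{1/4}\rceil$ and $L=\lceil(\log_4\rho)/12\rceil$.

1. Draw $J\in\{0,\dots,L-1\}$ and $I\in\{0,\dots,m_0-1\}$ independently and uniformly. Set $m=4^Jm_0+I$.
2. Choose $u\in\mathcal U_m$ minimizing $P_n|e_{\widetilde Y}-u(X)|^2$.
3. At $x$, predict $a$ with probability $\psi_a(u(x))$.

**Theorem 2 (Guarantee under arbitrary review).** *Let $K\ge2$ and $0<\gamma\le1$. If $y$ has margin $\gamma$, this learner has $\operatorname{Err}(y)\le C\gamma^{-2}\rho^{-1/8}$.*

*For any jointly distributed labels $\widetilde Y,\widetilde Y'$ with annotations $y,y'$, let $\beta=\Pr(\widetilde Y'\notin\{\widetilde Y,h(X)\})$. Then*

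$$
\operatorname{Err}(y')\le\operatorname{Err}(y)+\frac C{\gamma^2}\left(\beta+\frac{\eta(y)}{\ln\rho}+\rho^{-1/8}\right).
$$

The proof is in Appendix A.3. A correction can be realized with $\beta=0$. In general, $\beta$ counts edits from a correct label to a wrong one and edits between two wrong labels, which correspond to the two HAC-R failure modes.

### 3.3 The Optimal Rate

**Corollary 1.** *Fix $K\ge3$, $0<\gamma\le1/13$ and $0<\eta\le1$. Suppose $n/d$ is sufficiently large and $d\ge6+\log_2\log_2(4n)$. In the worst case over classes of Natarajan dimension at most $d$, the best reliability attainable by a snapshot learner is*

$$
\varepsilon=\Theta\!\left(\frac{\eta}{\log(n/d)}\right).
$$

*For sufficiently small $\varepsilon$ and $d\ge10+\log_2(1/\varepsilon)$, the worst-case sample complexity is $d\cdot2^{\Theta(1/\varepsilon)}$.*

The rate and the upper bound on sample complexity follow directly from Theorems 1(a) and 2. For the lower bound on sample complexity, apply Theorem 1(a) with $n=\lfloor d\,2^{\eta/(701\varepsilon)}/8\rfloor$. This also excludes smaller samples, since a learner may discard examples.

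## 4 Downstream Learning with Model Rollback

Now let each example carry a label history $\widetilde Y^0,\widetilde Y^1,\dots$, with annotations $y^0,y^1,\dots$. The examples, together with their histories, are independent and identically distributed. An *edit* is a change between consecutive versions, and it is *wrong* if the new label differs from $h(X)$.

The learner is given an allowance $\beta\ge0$ for wrong edits, with $\beta=0$ for perfect experts. Set $\kappa=\rho^{-1/3}$. At version $t$, it performs three steps.

**Refit.** Start with a hypothesis $g\in\mathcal H$ that maximizes empirical agreement with the current labels. While some $h_1,h_2\in\mathcal H$ allow it, replace $g$ by $h_2$ on $\{h_1\ne h_2\}$ so as to raise agreement by more than $\kappa$. Call the result $\widehat g_t$.

**Consult the log.** Let $V_t$ contain every $\widetilde h\in\mathcal H$ for which at most $\beta n$ examples have, by time $t$, received an edit to a label other than $\widetilde h(X_i)$.

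**Accept or roll back.** Put $g_0=\widehat g_0$. For $t\ge1$, put $g_t=\widehat g_t$ if

$$
P_n(\widehat g_t\ne\widetilde h)\le P_n(g_{t-1}\ne\widetilde h)\quad\text{for all }\widetilde h\in V_t.\tag{1}
$$

Otherwise put $g_t=g_{t-1}$.

To state the guarantee, define the *margin deficit*

$$
\omega_\gamma(y)=\mathbb E\big(1-\operatorname{mar}_y(X)/\gamma\big)_+.
$$

It vanishes when $y$ has margin $\gamma$, and $\omega_1(y)\le2\eta(y)$ always holds.

**Theorem 3 (Polynomial cost with rollback).** *Let $K\ge2$. For each $t$, there is a random variable $\zeta_t\ge0$ with $\mathbb E\zeta_t\le C\rho^{-1/3}\sqrt{\ln\rho}$ such that the following hold whenever at most $\beta n$ examples have received a wrong edit by time $t$.*

*(a) For every $s\le t$,*

$$
P_n(g_t\ne h)\le P_n(g_s\ne h),\qquad P(g_t\ne h)\le P(g_s\ne h)+\zeta_t.
$$

*(b) For every $\gamma\in(0,1]$,*

$$
P(g_t\ne h)\le3\omega_\gamma(y^t)+\frac{8\beta+\zeta_t}{\gamma}.
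$$

With perfect experts, safety and noise tolerance therefore hold with $\widetilde O(d\ln K/(\gamma\varepsilon)^3)$ examples, however many versions there are. The learner need not know $\gamma$. It also keeps pace with label quality, since its error is then at most $6\eta(y^t)+\zeta_t$.

Test (1) makes safety immediate. The main point of the proof (Appendix A.4) is that rollback occurs only when the previous model already satisfies (b).

## 5 Discussion

**What overwriting loses.** In the lower bound, one dataset can be reached through corrections toward several different truths, and a snapshot learner must be safe for all of them. The log rules out truths that contradict the edits, and the previous model gives a fallback.

**Routing information.** The HAC-R loss uses label sources and routing propensities, so it is not a snapshot learner. Theorem 1 applies to training on the final labels alone. Together with Theorem 3, it gives a statistical reason to keep annotation history.

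**Limitations.** The lower bounds are worst-case statements with unoptimized constants. They leave open two classes and margins above $1/13$, although both upper bounds cover those cases. We do not claim that either learner is computationally efficient.

## 6 Related Work

**Monotone learning and helpful adversaries.** Bousquet et al. (2022) make any classification learner monotone in the *number* of examples, at a constant-factor sample cost and additive error $O(\sqrt{\log n/n})$. Theorem 1 rules out an analogous polynomial-cost conversion of snapshot learners for label corrections, even with approximate monotonicity.

Helpful changes can make community detection harder (Moitra et al., 2016). Inserting correctly labeled examples can degrade optimal learners (Larsen et al., 2026; Johny, 2026), although ERM retains error $O(d\log(n/d)/n)$ in that model. Label noise can also benefit particular classifiers (Cannings et al., 2020; Lee & Barber, 2021). We know of no published minimax rate for the harm caused by correcting labels.

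**Calibration and model size.** Błasiok et al. (2024) show that least squares yields multicalibration (Hébert-Johnson et al., 2018) at most network sizes. Dwork & Tankala (2025) choose sizes at which simulators fool larger tests. Eaton et al. (2026) bound disagreement between two models by comparing them with their average in a larger class. Our random-size argument builds on these ideas. The order gate compares fits to two different annotations, and gives a bound linear in the loss decrement, as needed to match Theorem 1.

**Other techniques.** Perturbed argmax is standard in online learning (Kalai & Vempala, 2005). Our refit resembles decision-list patching (Tosh & Hsu, 2022; Globus-Harris et al., 2022), and test (1) resembles worst-case comparison in safe semi-supervised learning (Li & Zhou, 2015). The doubling argument is similar in spirit to the amplification of truthfulness constraints by Dughmi & Vondrák (2011). The final step of Theorem 1(c) is the standard parity argument for statistical queries (Blum et al., 1994).

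## 7 Conclusions

Correct edits do not guarantee a better model. With at least three classes and a small fixed margin, a noise-tolerant learner that sees only final labels can reduce worst-case harm at an inverse-logarithmic rate, and no faster. An edit log and model rollback give a polynomial rate. Whether the same separation holds for two classes remains open.

## A Theoretical Proofs

### A.1 Uniform Convergence

We use two standard facts. A class of Natarajan dimension at most $d$ has at most $(enK^2/d)^d$ restrictions to $n\ge d$ points (Haussler & Long, 1995). A class of $[-2,2]$-valued functions with at most $N$ restrictions to any $n$ points satisfies $\mathbb E\sup_f|P_nf-Pf|\le C\sqrt{\ln(2N)/n}$ (Shalev-Shwartz & Ben-David, 2014, Chapter 26).

Suppose each $f$ is obtained by substituting the values of at most $m$ hypotheses from $\mathcal H$ into one of at most $7^m$ fixed expressions. Since $\ln(enK^2/d)\le C\ln K\ln\rho$, the two facts give

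$$
\mathbb E\sup_f|P_nf-Pf|\le C\sqrt{m\ln\rho/\rho}.\tag{2}
$$

### A.2 Proof of Theorem 1

**Construction.** Let $\Omega=\{0,1\}^k\times\mathbb F_2^D$, with points $(b,s)$. The distribution $P$ spreads mass $\eta$ uniformly over $\Omega$ and puts the rest on an extra point $x_0$. Every hypothesis and annotation below assigns label 1 to $x_0$ with certainty. All noise rates are therefore at most $\eta$.

A *split* is a pair $(T,U)$ of complementary halves of $\Omega$ determined by one bit $b_j$, in either order. The class $\mathcal H_{k,D}$ contains two kinds of hypotheses:

- Stumps equal to $a$ on $T$ and $c$ on $U$, for a split $(T,U)$ and $a,c\in\{1,2,3\}$.
- For each affine function $\ell:\mathbb F_2^D\to\mathbb F_2$, the rule equal to 2 where $\ell(s)=0$ and 1 elsewhere.

Thus $|\mathcal H_{k,D}|\le9k+2^{D+1}$ and $|\mathcal H_{k,0}|=6k+3$.

We use five label distributions, padded with zeros if $K>3$:

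$$
\mathsf w=\tfrac{(7,6,0)}{13},\quad
\mathsf p=\tfrac{(7,4,2)}{13},\quad
\mathsf q=\tfrac{(5,6,2)}{13},\quad
\mathsf z=\tfrac{(5,4,4)}{13},\quad
\bar{\mathsf p}=\tfrac{\mathsf p+\mathsf q}2=\tfrac{(6,5,2)}{13}.
$$

The vector $\mathsf q$ has margin $1/13$ for class 2. The other four have margin at least $1/13$ for class 1. Directly from the definition,

$$
\mathsf w\preceq_3\mathsf p\preceq_3\mathsf z,\qquad
\mathsf w\preceq_3\mathsf q\preceq_3\mathsf z,\qquad
\mathsf z\preceq_1\mathsf p\preceq_2\mathsf w.\tag{3}
$$

An annotation is *admissible* if its values on $\Omega$ lie in $\{\mathsf w,\mathsf p,\mathsf q,\mathsf z\}$. We identify each vector with the annotation that equals it throughout $\Omega$.

Fix an $\varepsilon$-reliable learner. Let $f_{y,a}(x)$ be its overall probability of predicting $a$ at $x$ when trained on $y$. This does not depend on which hypothesis is true. Set

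$$
F_a(y;S)=\int_Sf_{y,a}\,dP,\qquad G_a(y;S)=F_a(y;S)-F_3(y;S).
$$

**Lemma 1 (Locality).** *If $(T,U)$ is a split and admissible annotations $y,y'$ agree on $T$, then $|G_2(y;T)-G_2(y';T)|\le41\varepsilon$.*

**Proof.** *Step 1: a baseline.* Let

$$
B(y)=F_1(y;\{x_0\})+F_3(y;\Omega),
$$

the accuracy when the truth is 3 throughout $\Omega$. Noise tolerance for the constant truth 1 gives $B(\mathsf w)\ge1-\eta-\varepsilon$ and $B(\mathsf z)\le1-\eta+\varepsilon$.

For the truth 3, every admissible $y$ is a correction of $\mathsf w$, and $\mathsf z$ is a correction of $y$. Safety gives $|B(y)-(1-\eta)|\le2\varepsilon$.

The accuracy for the stump $(a,c)$ equals $B(y)+G_a(y;T)+G_c(y;U)$. Hence, if $y^+$ is a correction of $y$ for that stump and both are admissible,

$$
G_a(y^+;T)+G_c(y^+;U)\ge G_a(y;T)+G_c(y;U)-5\varepsilon.\tag{4}
$$

*Step 2: a constant half is predicted as class 1.* Suppose an admissible $y$ is constant on $U$, with value in $\{\mathsf w,\mathsf p,\mathsf z\}$. Let $y^\circ$ equal $\mathsf w$ on $T$ and $y$ on $U$. It has margin $1/13$ for the truth 1, so $G_1(y^\circ;U)\ge P(U)-2\varepsilon$.

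For the stump $(3,1)$, $y$ is a correction of $y^\circ$. Since $G_3=0$, (4) gives $G_1(y;U)\ge P(U)-7\varepsilon$. Thus $F_1(y;U)\ge P(U)-7\varepsilon$, leaving at most $7\varepsilon$ for all other labels on $U$. In summary,

$$
P(U)-7\varepsilon\le G_1(y;U)\le P(U),\qquad |G_2(y;U)|\le7\varepsilon.\tag{5}
$$

*Step 3: rewriting one half.* Take $y,y'$ as in the lemma. Keep their common values on $T$ and change the values on $U$ along

$$
y\longrightarrow\mathsf z\longrightarrow\mathsf p\longrightarrow\mathsf w\longrightarrow y'.
$$

By (3), these are corrections for the stumps $(2,c)$ with $c=3,1,2,3$, respectively. By $G_3=0$ and (5), the corresponding increases in $G_c(\cdot;U)$ are at most $0$, $7\varepsilon$, $14\varepsilon$ and $0$.

Summing (4) gives $G_2(y';T)\ge G_2(y;T)-41\varepsilon$. Exchanging $y$ and $y'$ completes the proof. ∎

**Lemma 2 (Gluing).** *Let $\mathbf y,\mathbf y'$ be random admissible annotations with the same law, and let $(T,U)$ be a fixed split. If $\mathbf y''$ equals $\mathbf y$ on $T$ and $\mathbf y'$ on $U$, then*

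$$
\mathbb EG_2(\mathbf y'';\Omega)\ge\mathbb EG_2(\mathbf y;\Omega)-82\varepsilon.
$$

**Proof.** Lemma 1, applied to each half, gives $G_2(\mathbf y'';\Omega)\ge G_2(\mathbf y;T)+G_2(\mathbf y';U)-82\varepsilon$. Take expectations and use equality of laws. ∎

**Proof of (a).** Choose $D=d-2$ and $k=\lceil2\log_2(n/D)\rceil+3$. Then $k\le2\log_2(4n/D)$. The assumption on $d$ gives $9k\le2^{d-1}$, so $|\mathcal H_{k,D}|\le2^d$.

For $0\le j\le k$, define a random annotation $\mathbf y_j$ as follows. For each value of $(b_1,\dots,b_j)$, draw an independent uniform affine function $\ell$. On that part of $\Omega$, use $\mathsf q$ where $\ell(s)=0$ and $\mathsf p$ elsewhere.

Each realization of $\mathbf y_0$ has margin $1/13$ for an affine hypothesis. That hypothesis never equals 3, and equals 2 on expected mass $\eta/2$. Noise tolerance gives $\mathbb EG_2(\mathbf y_0;\Omega)\ge\eta/2-2\varepsilon$.

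Gluing two independent copies of $\mathbf y_j$ along $b_{j+1}$ produces $\mathbf y_{j+1}$. By Lemma 2,

$$
\mathbb EF_2(\mathbf y_k;\Omega)\ge\mathbb EG_2(\mathbf y_k;\Omega)\ge\eta/2-(82k+2)\varepsilon.\tag{6}
$$

We now compare $\mathbf y_k$ with $\bar{\mathsf p}$. Suppose that, for each value of $b$, the sampled vectors $(s_i,1)$ are linearly independent over $\mathbb F_2$. The affine function values at the sampled points are then independent fair bits. After averaging over $\mathbf y_k$, the labels in $\Omega$ are independent with law $\bar{\mathsf p}$.

A linear dependence requires $j\ge2$ sampled points of $\Omega$ with a common $b$ whose $s$-coordinates sum to zero. Put $\lambda=n/2^k$. Since $2^k\ge8(n/D)^2$ and $n\ge D$, we have $2^k\lambda^2\le D^2/8$ and $\lambda\le D/8$. The probability of a dependence is therefore at most

$$
\sum_{j\ge2}\binom nj2^{-k(j-1)-D}
\le2^{k-D}\frac{\lambda^2e^\lambda}2
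\le\frac{D^2\,2^{-D}e^{D/8}}{16}\le\frac14.
$$

So the two sample laws are within total variation distance $1/4$. The mass on which any classifier predicts 2 inside $\Omega$ lies in $[0,\eta]$. Hence

$$
\mathbb EF_2(\mathbf y_k;\Omega)\le F_2(\bar{\mathsf p};\Omega)+\eta/4\le\varepsilon+\eta/4,\tag{7}
$$

where the last step uses noise tolerance for the truth 1.

Combining (6) and (7) gives $\varepsilon\ge\eta/(4(82k+3))$. Since $3\le k\le2\log_2(8n/d)$, part (a) follows. ∎

**Proof of (b).** Use $\mathcal H_{2,0}$. Let $y$ equal $\mathsf p$ at $(0,0)$ and $\mathsf q$ at the other three points of $\Omega$.

On each half $\{b_j=1\}$, $y$ agrees with the constant $\mathsf q$. Noise tolerance and Lemma 1 give $F_2(y;\{b_j=1\})\ge\eta/2-43\varepsilon$. Each point has mass $\eta/4$. So at each of $(1,0)$ and $(0,1)$, the learner fails to predict 2 with probability at most $172\varepsilon/\eta$.

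A stump that equals 2 at both points is constant on $\Omega$. The learner therefore outputs that constant with probability at least $1-344\varepsilon/\eta$, and

$$
G_2(y;\{b_1=0\})\ge\eta/2-344\varepsilon.
$$

Let $y'$ equal $\mathsf q$ on $\{b_2=1\}$ and $\mathsf p$ on $\{b_2=0\}$. It has margin $1/13$ for a stump, so $G_2(y';\{b_1=0\})\le\eta/4+\varepsilon$. It also agrees with $y$ on $\{b_1=0\}$. Lemma 1 now gives $\eta/4\le386\varepsilon$. ∎

**Proof of (c).** Use $\mathcal H_{k,0}$. Answer each query with its expectation under $\bar{\mathsf p}$ whenever this is valid, and with its true expectation otherwise. This defines $f_y$ for every $y$. Lemmas 1 and 2 still apply, since they use only the two reliability inequalities.

For $S\subseteq[k]$ and a uniform bit $\sigma$, let $y_{S,\sigma}$ equal $\mathsf q$ where $\sigma+\sum_{j\in S}b_j$ is even, and $\mathsf p$ elsewhere. Adding a coordinate to $S$ glues $y_{S,\sigma}$ to $y_{S,1-\sigma}$, which has the same law. Starting from $S=\varnothing$, we obtain for $|S|=r$

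$$
\mathbb E_\sigma F_2(y_{S,\sigma};\Omega)\ge\eta/2-(82r+2)\varepsilon.
$$

For a query $\phi$, the expectations under $y_{S,\sigma}$ and $\bar{\mathsf p}$ differ by $\pm\eta/13$ times the Fourier coefficient at $S$ of $\phi(\cdot,2)-\phi(\cdot,1)$. By Parseval's identity, the difference exceeds $\tau$ in absolute value for at most $4/(169\tau^2)<1/(40\tau^2)$ sets $S$.

Fix the learner's coins and follow its run on $\bar{\mathsf p}$. For all but $Q/(40\tau^2)\le\frac14\binom kr$ sets of size $r$, its run on $y_{S,\sigma}$ is identical. Averaging over a uniform such set gives $\mathbb E_{S,\sigma}F_2(y_{S,\sigma};\Omega)\le\varepsilon+\eta/4$. Hence $\varepsilon\ge\eta/(4(82r+3))\ge\eta/(340r)$. ∎

### A.3 Proof of Theorem 2

**Lemma 3 (Smoothed argmax).** *We have $\psi_a=1$ on $\mathcal D_a$, and $\psi_a(u)\le\psi_a(u')$ for $(u,u')\in\mathcal C_a$. Moreover, $|\nabla\psi_a|\le\Lambda$ and $\nabla\psi_a$ is $M$-Lipschitz.*

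**Proof.** The first claim holds because each $Z_b\in(0,\gamma)$ almost surely. The second holds because $u\preceq_au'$ implies $u'_a-u'_b\ge u_a-u_b$ for every $b\neq a$.

For the derivatives, write $\psi_a(u)$ as the integral of $\prod_b\nu(z_b-u_b)$ over the fixed region where $z_a$ is largest. The density $\nu$, extended by zero, has a Lipschitz derivative. With $S_b=\nu'(Z_b)/\nu(Z_b)$, direct integration gives

$$
\mathbb ES_b=0,\qquad\mathbb ES_b^2=4\pi^2/\gamma^2,\qquad\int|\nu''|=8\pi/\gamma^2.
$$

In a unit direction $v$, the first derivative is at most $\mathbb E|\sum_bv_bS_b|\le2\pi/\gamma$ in absolute value. By independence and Cauchy–Schwarz, the second is at most

$$
\sum_bv_b^2\int|\nu''|+\mathbb E\Big|\sum_{b\ne c}v_bv_cS_bS_c\Big|
\le\frac{8\pi+4\sqrt2\pi^2}{\gamma^2}\le M
$$

in absolute value. ∎

The next lemma is a form of the usual projected-gradient inequality.

**Lemma 4.** *Let $\mathcal C$ be closed and convex. Suppose $\varphi\le0$ on $\mathcal C$ and $\nabla\varphi$ is $M$-Lipschitz. Put $\widehat w=\Pi_{\mathcal C}(w+\nabla\varphi(w)/M)$. Then, for every $v\in\mathcal C$,*

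$$
\varphi(w)+\langle\nabla\varphi(w),v-w\rangle\le\frac M2\big(|v-w|^2-|v-\widehat w|^2\big).\tag{8}
$$

**Proof.** Smoothness and $\varphi(\widehat w)\le0$ give

$$
\varphi(w)+\langle\nabla\varphi(w),\widehat w-w\rangle\le\tfrac M2|\widehat w-w|^2.
$$

The optimality condition for projection gives

$$
\langle\nabla\varphi(w),v-\widehat w\rangle\le M\langle\widehat w-w,v-\widehat w\rangle.
$$

Their sum is (8). ∎

**Step 1: loss decrements.** Write $R(u)=\mathbb E_X|y(X)-u(X)|^2$ and $R_j=\inf_{\mathcal U_j}R$. The expected training loss equals $R$ plus a constant. For the fitted $u\in\mathcal U_m$, put

$$
\delta_1=R(u)-R_{m+1},\qquad\delta_2=R(u)-R_{2m+1}.
$$

In prefix notation, a formula shape is a string of length at most $m$ over six symbols, so there are at most $7^m$ shapes. Also $m\le4\rho^{1/3}$. Thus (2) gives $\mathbb E[R(u)-R_m]\le C\rho^{-1/4}$.

The sequence $R_j$ is nonincreasing. A leaf carrying the true $h$ shows that

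$$
R_1\le\mathbb E|y(X)-e_{h(X)}|^2\le2\eta(y)\le2.
$$

Telescoping over $I$ gives $\mathbb E[R_m-R_{m+1}]\le2/m_0$. Since $4^Jm_0\le m$ and $2m+1\le4^{J+1}m_0$, telescoping over $J$ gives $\mathbb E[R_m-R_{2m+1}]\le2\eta(y)/L$. Therefore

$$
\mathbb E\delta_1\le C\rho^{-1/4},\qquad
\mathbb E\delta_2\le C\left(\frac{\eta(y)}{\ln\rho}+\rho^{-1/4}\right).\tag{9}
$$

**Step 2: calibration.** Put

$$
c=\mathbb E_X\big\langle\nabla\psi_{h(X)}(u(X)),\,y(X)-u(X)\big\rangle.
$$

Apply to $u$ the calibration gate carrying $h$, with the sign of $c$. The result lies in $\mathcal U_{m+1}$. Projection onto $\Delta$ cannot increase distance to $y(X)$, so

$$
R_{m+1}\le R(u)-2\alpha|c|+\alpha^2\Lambda^2.
$$

By (9) and the choice of $\alpha$,

$$
\mathbb E|c|\le\frac{\mathbb E\delta_1}{2\alpha}+\frac{\alpha\Lambda^2}2\le C\gamma^{-1}\rho^{-1/8}.\tag{10}
$$

**Step 3: noise tolerance.** Suppose $y$ has margin $\gamma$. At each $x$, put $a=h(x)$ and apply Lemma 4 with $\mathcal C=\mathcal D_a$, $\varphi=1-\psi_a$, $w=u(x)$ and $v=y(x)$.

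The function $x\mapsto\widehat w$ is the margin gate carrying $h$, applied to $u$. It lies in $\mathcal U_{m+1}$. Integrating (8) gives

$$
\operatorname{Err}(y)\le\mathbb E|c|+\tfrac M2\mathbb E\delta_1\le C\gamma^{-2}\rho^{-1/8}.
$$

**Step 4: safety.** Couple the runs on $y$ and $y'$ so that they use the same $m$. Use primes for the quantities of the second run.

Let $\widetilde Y''=\widetilde Y'$ when $\widetilde Y'\in\{\widetilde Y,h(X)\}$, and let $\widetilde Y''=\widetilde Y$ otherwise. Its annotation $y''$ is a correction of $y$. Moreover,

$$
\mathbb E_X|y'-y''|\le\sqrt2\beta,\qquad\eta(y')\le\eta(y)+\beta.
$$

At each $x$, with $a=h(x)$, apply Lemma 4 to

$$
\mathcal C=\mathcal C_a,\quad\varphi(u,u')=\psi_a(u)-\psi_a(u'),\quad w=(u(x),u'(x)),\quad v=(y(x),y''(x)).
$$

Lemma 3 verifies its assumptions. Both components of $x\mapsto\widehat w$ are order gates carrying $h$, applied to $(u,u')$. Each therefore lies in $\mathcal U_{2m+1}$.

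The difference between the two sides of (8) is affine in $v$. Its gradient in the second component has norm at most $\Lambda+\sqrt2M$, since $\Delta$ has diameter $\sqrt2$. Replacing $y''(x)$ by $y'(x)$ thus costs at most $(\Lambda+\sqrt2M)|y'(x)-y''(x)|$. After integration,

$$
\operatorname{Err}(y')-\operatorname{Err}(y)
\le\mathbb E|c|+\mathbb E|c'|+\frac M2\mathbb E[\delta_2+\delta'_2]+\sqrt2(\Lambda+\sqrt2M)\beta.
$$

Substituting (9) and (10) for both runs proves the theorem. ∎

**Remark 1 (Each requirement alone is cheap).** Replace $\psi(u)$ by $u$, take $\Lambda=1$, and keep only the leaf and calibration gates. Then $c$ equals the fitted predictor's error minus $\eta(y)$. Steps 1 and 2 give $|\operatorname{Err}(y)-\eta(y)|\le C\rho^{-1/8}$. This learner is safe at a polynomial rate, but its error stays at the label noise rate. Conversely, (2) and (11) below show that ERM is noise tolerant with error $C\gamma^{-1}\sqrt{\ln\rho/\rho}$.

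### A.4 Proof of Theorem 3

For any annotation $y$, classifier $g$ and region $A$,

$$
\mathbb E\big[\mathbf 1_A\,(y_h-y_g)\big]\ge\gamma\big(P(A\cap\{g\ne h\})-\omega_\gamma(y)\big),\tag{11}
$$

where $y_g$ abbreviates $y_{g(X)}(X)$. Indeed, wherever $g\ne h$, we have $y_h-y_g\ge\operatorname{mar}_y\ge\gamma-\gamma(1-\operatorname{mar}_y/\gamma)_+$.

Each refit uses at most $1/\kappa$ patches. Let $\mathcal G$ contain all classifiers obtainable from a member of $\mathcal H$ by that many patches. Let $\xi$ be the supremum of $|P_nf-Pf|$ over the functions

$$
\mathbf 1\{g\ne\widetilde h\},\qquad
\mathbf 1_A\big(\mathbf 1\{\widetilde Y^t=h\}-\mathbf 1\{\widetilde Y^t=g\}\big),
$$

where $g\in\mathcal G$, $\widetilde h\in\mathcal H$, and $A$ is the whole space or $\{\widetilde h\ne h\}$. By (2), $\mathbb E\xi\le C\rho^{-1/3}\sqrt{\ln\rho}$. Set $\zeta_t=2\kappa+5\xi$.

**Proof of (a).** The assumption on wrong edits gives $h\in V_s$ for every $s\le t$. Test (1) therefore makes $P_n(g_s\ne h)$ nonincreasing up to time $t$. Passing from $P_n$ to $P$ at the two endpoints costs at most $2\xi$.

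**Proof of (b).** Write $\omega=\omega_\gamma(y^t)$. The refit agrees with the current labels at least as often as $h$ does. By (11),

$$
P(\widehat g_t\ne h)\le r_0:=\omega+\xi/\gamma.
$$

This proves (b) if $t=0$ or the refit is accepted.

Otherwise $g:=g_t$ equals $\widehat g_s$ for some $s<t$. Since (1) fails, some $\widetilde h\in V_t$ satisfies

$$
P(g\ne\widetilde h)\le P(\widehat g_t\ne\widetilde h)+2\xi.\tag{12}
$$

Let $A=\{\widetilde h\ne h\}$. When the refit at time $s$ stopped, the patch with $(h_1,h_2)=(\widetilde h,h)$ gained at most $\kappa$:

$$
P_n\big[\mathbf 1_A\big(\mathbf 1\{\widetilde Y^s=h\}-\mathbf 1\{\widetilde Y^s=g\}\big)\big]\le\kappa.
$$

Every edit inside $A$ contradicts $h$ or $\widetilde h$. Both belong to $V_t$, so at most $2\beta n$ examples in $A$ have been edited by time $t$. The same inequality therefore holds for $\widetilde Y^t$ with right side $\kappa+4\beta$. By (11),

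$$
P(A\cap\{g\ne h\})\le r_1:=\omega+(\kappa+4\beta+\xi)/\gamma.
$$

The classifier $g$ differs from $\widetilde h$ on both $A^c\cap\{g\ne h\}$ and $A\cap\{g=h\}$. Hence

$$
P(g\ne\widetilde h)\ge P(g\ne h)+P(A)-2r_1.
$$

On the other hand, $P(\widehat g_t\ne\widetilde h)\le P(A)+r_0$. Substituting both bounds into (12) cancels $P(A)$ and gives

$$
P(g\ne h)\le2r_1+r_0+2\xi\le3\omega+\frac{8\beta+2\kappa+5\xi}{\gamma}.
$$

This proves (b). ∎
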